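# Throughput Optimization for Two-hop Systems with Multiple Finite Relay Buffers Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one half-duplex relay with a finite buffer and i.i.d. on/off links, Zhou, Cui and Tao showed that throughput-optimal link selection is an efficiently computable threshold rule. We prove that no efficient exact solution exists when the number of parallel relays is part of the input. All links are independent, and at most one is used per slot. Deciding whether the optimal throughput exceeds a given rational number is EXPTIME-complete, even if every rate is 2 or 3 packets per slot and every buffer holds at most 6 packets. The instance is carried by the link probabilities, which are written in binary and may be exponentially small. With rates and buffers of at most 8 packets, it is EXPTIME-hard to find the link chosen by an optimal stationary policy that transmits at the largest feasible rate. These two results exclude polynomial-time algorithms without any unproved assumption. For acyclic multi-hop networks with unit rates, one-packet buffers and one active link per slot, we also show that approximating the optimal throughput to inverse polynomial accuracy is PSPACE-hard.

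## I. Introduction

A buffer lets a half-duplex relay receive when its incoming link is good and transmit when its outgoing link is good. Once the buffer is finite, every transmission also changes which future opportunities can be used. Zhou, Cui and Tao [1] solved the resulting Markov decision process (MDP) for one relay with on/off links. The optimal policy compares the queue length with a threshold, which can be found with a number of arithmetic operations cubic in the buffer size. They suggested that the insights extend to several relays, and pointed out that throughput maximization for multi-hop systems with finite buffers was open.

The system with several parallel relays and one active link per slot is a standard model of buffer-aided relay selection. The max-link rule [2] is a widely used heuristic for it. With infinite buffers, an optimal rule compares weighted link rates, using one multiplier per relay [3]. For queue-aware control, approximate MDP methods have been developed [4]. Lyapunov methods apply to general finite-buffer networks, and approach the infinite-buffer optimum as the buffers grow [5], [6]. None of these methods finds the optimum for given small buffers.

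The direct MDP solution has exponentially many states. This alone does not show that the problem is hard: the classical bandit problem has an equally large state space and an index solution. A relay system also has much more structure than a general MDP. It carries one class of packets, its relays are independent, an idle relay does not change state, and a scheduled relay changes state deterministically.

The closest earlier work is that of Papadimitriou and Tsitsiklis [7]. They proved that optimal control of closed multiclass queueing networks is EXPTIME-complete, and that restless bandits are PSPACE-hard. Their reductions use freely designed job classes and routes, or freely designed arms. Neither is available here, where a relay with bounded rate and buffer is essentially described by two probabilities. Dayanik, Powell and Yamazaki [8] showed that random availability of arms can destroy the optimality of index rules. For half-duplex relay networks, NP-hardness is known for the static problem of selecting the best route [9].

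In this paper, we determine the complexity of the multi-relay problem.

1. Comparing the optimal throughput with a rational number is EXPTIME-complete, with rates in $\{2,3\}$ and buffers of at most 6 packets (Theorem 1).
2. With rates and buffers of at most 8 packets, it is EXPTIME-hard to compute a single decision of an optimal stationary policy that transmits at the largest feasible rate (Theorem 2). Unless EXPTIME = PSPACE, optimal stationary policies do not even have polynomial-size circuit descriptions (Corollary 1).
3. The first two results use exponentially small probabilities and throughput gaps. For multi-hop networks with unit rates, unit buffers and one active link per slot, inverse polynomial accuracy is already PSPACE-hard (Theorem 3).

The main step is to make independent relays compute. We tune each relay so that, to first order, the scheduler is indifferent to filling its buffer. The remaining throughput loss comes from slots in which two rare links are on together, and it is the square of a linear form in the buffer states. Relays that hold one batch of packets change slowly and act as noisy memory. Relays that hold two batches change much faster and evaluate a circuit on that memory. From earlier work we take the interactive proofs of Fortnow and Lund [10] and Shamir [11], and the digit encoding used in subset-sum reductions [12].

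*Notations:* $s^+=\max\{s,0\}$, and $\mathbf 1\{\cdot\}$ is an indicator. The span of a function is its maximum minus its minimum. EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}}$. It strictly contains P by the time hierarchy theorem. All reductions run in polynomial time.

## II. System Model

A source S communicates with a destination D through $M$ parallel relays. There is no direct link, and there are no links between relays.

### A. Physical Layer Model

Time is slotted. The link from S to relay $i$ is on with probability $p_i$, and then carries up to $R_{s,i}$ packets. The link from relay $i$ to D is on with probability $q_i$, and then carries up to $R_{r,i}$ packets. Link states are independent across links and slots.

### B. Queueing Model

S always has packets to send. Relay $i$ holds $Q_i\in\{0,\dots,N_i\}$ packets, where $N_i\ge\max\{R_{s,i},R_{r,i}\}$. Buffers start empty, and packets are neither copied nor dropped. For $M=1$ this is the model of [1], except that we allow the buffer size to equal the rate.

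## III. Problem Formulation

### A. Control Policy

In each slot, the controller sees the history and the current link states, and selects at most one link that is on. It may *load* relay $i$ with up to $\min\{R_{s,i},N_i-Q_i\}$ packets, or *unload* up to $\min\{R_{r,i},Q_i\}$ packets from it.

A policy is *full-rate* if it always sends the largest allowed number on the selected link. It is *stationary* if its possibly randomized decision depends only on the current queue lengths and link states.

### B. MDP Formulation

The throughput of a policy is the limit inferior of the expected number of packets delivered per slot. Let $\bar R^*$ be its optimal value. In the next two problems, all numbers are written in binary.

**Problem 1 (Optimal Throughput).** Given a system with rational link probabilities and a rational $\bar R$, decide whether $\bar R^*>\bar R$.

**Problem 2 (Optimal Link Selection).** Given such a system, its queue lengths and its link states, output a decision that some optimal stationary full-rate policy takes there with positive probability.

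It is convenient to reward packets on both hops. We call the number of packets sent in a slot its *progress*. Since buffers are finite, the optimal average progress is $\theta=2\bar R^*$.

## IV. Optimality Equation

A *batch system* is one in which $R_{s,i}=R_{r,i}=R_i$ divides $N_i$ and $0<p_i,q_i<1$. Under a full-rate policy, each $Q_i$ is a multiple of $R_i$, and we consider only such states.

A loading link is *feasible* if its relay is not full, and an unloading link is feasible if its relay is not empty. Let $Q^e$ be the state after using a feasible link $e$ of relay $i$. For a function $V$ of the state, define the *surplus* of $e$ and the expected best surplus by

$$s_e(Q)=R_i+V(Q^e)-V(Q),$$

$$\mathcal BV(Q)=\mathbb E\max\big(\{0\}\cup\{s_e(Q):e\text{ is feasible and on}\}\big).$$

**Lemma 1 (Optimality Equation and Value Function).** Full-rate policies suffice for optimality. In a batch system:

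1. $\min_Q\mathcal BV(Q)\le\theta\le\max_Q\mathcal BV(Q)$ for every $V$.
2. Some $V$ satisfies $\mathcal BV\equiv\theta$.
3. For any such $V$, every feasible link $e$ of relay $i$ has $0<s_e(Q)<2R_i$.

The proof is in Appendix A.

## V. A Control Problem on Noisy Bits

This section encodes a hard language into an auxiliary control problem. Sections VI and VII realize that problem with relays.

### A. Verification Graph

We use two published results.

- Every language in EXPTIME has a public-coin interactive proof, with error at most $1/3$, whose verifier uses polynomial space and exponential time [10].
- Every language in PSPACE has such a proof with a polynomial-time verifier [11].

Fix a language and an input $u$. By padding with idle steps, the verifier can be put in the following form. It starts in a configuration $c_0$ at time $0$. At time $t<T-1$ it reads a bit $\beta$ and moves from $c$ to $\varphi(t,c,\beta)$. The bit is a fair coin if $t$ is even, and is chosen by the prover if $t$ is odd. The configuration at time $T-1$ accepts or rejects, and $T$ is a multiple of 6.

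Configurations have polynomial length, and $\varphi$ has a polynomial-size circuit computable from $u$. We have $T\le2^{\mathrm{poly}(|u|)}$ in the first case and $T\le\mathrm{poly}(|u|)$ in the second.

Let $U(t,c)$ be the smallest rejection probability that a prover can achieve from $(t,c)$, and put $\omega=U(0,c_0)$. Then $\omega\le1/3$ if $u$ is in the language, and $\omega\ge2/3$ otherwise.

A *node* is a triple $v=(t,c,\xi)$, where $\xi$ is a bit. We write nodes as binary strings of a fixed polynomial length $L$, so $T\le2^L$. The two *successors* of $v$ are $(t+1,\varphi(t,c,\beta),\beta)$ for $\beta\in\{0,1\}$. If $t=T-1$, they are $(0,c_0,\beta)$ instead. Define

$$Z(v)=\begin{cases}1,&t\text{ even},\\2\xi,&t\text{ odd},\end{cases}\qquad W(v)=U(t,c)+\frac{\omega t}{T}\in[0,2].$$

Let $\mathrm{rej}(v)=1$ if $t=T-1$ and $c$ rejects, and let $\mathrm{rej}(v)=0$ otherwise. Let $\mathcal PW(v)$ be the mean of $W$ over the successors when $t$ is even, and its minimum over them when $t$ is odd. Backward induction for $U$ gives, at every node,

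$$\mathrm{rej}(v)+\mathcal PW(v)-W(v)=\omega/T.\tag{1}$$

### B. Storing a Node

Put

$$r=100L,\qquad n=6Lr,\qquad\Theta=800nT,\qquad\kappa=\frac1{4\Theta n}.$$

There are two *clock bits* $z_1,z_2$, with sum $Z$, and $n$ *memory bits* $y$. The memory consists of $6L$ groups of $r$ bits, indexed by $\mathbb Z_3\times\{1,\dots,L\}\times\{0,1\}$. The first index is the *register* of the group. The codeword of a node $v=(t,c,\xi)$ is the set of groups

$$C(v)=\{(t\bmod3,\ j,\ v_j):1\le j\le L\},$$

where $v_j$ is the $j$-th bit of its name. Let $A(y)$ be the set of groups that contain at most one zero.

**Definition 1 (Valid State).** The pair $(y,Z)$ is *valid with label* $v=(t,c,\xi)$ if:

1. $Z=Z(v)$, and all bits in the groups of $C(v)$ equal 1.
2. $A(y)\setminus C(v)$ lies in register $t-1\bmod3$. It either has fewer than $L$ elements or equals $C(v^-)$ for a predecessor $v^-$ of $v$.

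**Lemma 2 (Labels Only Move Forward).** Let $(y,Z)$ and $(y',Z')$ be valid with labels $v$ and $v'$. Suppose that $y'_j\ge y_j$ for all but at most one $j$. If $Z'=Z$, then $v'=v$. If $|Z'-Z|=1$, then $v'$ is a successor of $v$.

*Proof.* We have $C(v)\subseteq A(y')$. If $C(v)$ and $C(v')$ lie in the same register, condition 2 gives $C(v)\subseteq C(v')$, so $v=v'$. Otherwise $A(y')\setminus C(v')$ contains the $L$ groups of $C(v)$, so $v$ is a predecessor of $v'$. The parity of $Z(\cdot)$ changes along every edge, which separates the two cases. ∎

In particular, labels are unique. Define the cost rate

$$F(y,Z)=2\kappa Z+\begin{cases}\kappa\,\mathrm{rej}(v),&(y,Z)\text{ is valid with label }v,\\1,&(y,Z)\text{ is not valid}.\end{cases}$$

### C. Optimal Cost

**Definition 2 (Bit Control Problem).** Time is continuous and the cost rate is $F$. Bit $i$ has a nominal rate $b_i$, equal to 1 for a clock bit and lying in $[\Theta,2\Theta]$ for a memory bit.

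- A bit equal to 1 is cleared at a fixed rate in $[(1-\eta)b_i,(1+\eta)b_i]$.
- A bit equal to 0 is set either at rate $b_i$ or at a fixed higher rate that is at least $1/\eta$. The controller chooses between the two at every instant.

Write $\gamma(\omega)=2\kappa+\kappa\omega/T$.

**Lemma 3 (Value of the Bit Control Problem).** Suppose $1/\eta$ exceeds a suitable fixed polynomial in $L$ and $T$. Then every policy, including those with auxiliary states and randomness, has average cost at least $\gamma(\omega)-\kappa/(10T)$. Some finite-memory policy has average cost at most $\gamma(\omega)+\kappa/(10T)$.

The proof is in Appendix B.

**Remark 1 (Interpretation of Lemma 3).** Whenever a clock bit flips, the controller must write a successor node to remain valid. It can set bits quickly but cannot clear them quickly, so it cannot jump to another node without paying. The clock supplies the verifier's coins, and the controller plays the prover.

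### D. Expressing the Cost by Linear Equations

Introduce binary variables $z'_1,z'_2$ and the *clock equation*

$$z_1+z_2+z'_1+z'_2=2.\tag{2}$$

A polynomial-size NAND circuit with inputs $y,z'_1,z'_2$ can recover $Z$, read a candidate label from each register, and test Definition 1. Let its output $x_{\rm inv}$ indicate that the state is not valid. Let its output $x_{\rm rej}$ indicate that the state is valid with $\mathrm{rej}(v)=1$.

For each of its $k$ gates, with inputs $\alpha,\alpha'$ and output $o$, introduce a new binary variable $o'$ and the equation

$$\alpha+\alpha'+2o+o'=3.\tag{3}$$

Its unique binary solution $(o,o')$ has $o=\mathrm{NAND}(\alpha,\alpha')$.

We call the memory and clock bits *slow variables*, and all the others *gate variables*. Let $x$ be the vector of all variables, and put

$$\Lambda_0(x)=x_{\rm inv}+\kappa x_{\rm rej}+2\kappa Z.$$

For every $(y,z)$, the equations (2) and (3) have a solution, and $\Lambda_0=F$ at every solution. Also $1+\Lambda_0\ge F$ at every $x$.

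## VI. Complexity of Two-hop Systems

### A. Construction

We first merge the equations into one. Add $n$ gate variables $\bar y_j$ and the equation

$$\sum_jy_j+\sum_j\bar y_j=n.\tag{4}$$

Put $\lambda=10^k$. Multiply the equations (3) by $1,10,\dots,10^{k-1}$, multiply (2) by $\lambda$, multiply (4) by $\Theta\lambda$, and add. The result is an equation $a\cdot x=a_0$ with positive integer coefficients.

The two sides of (2) or (3) differ by at most 3. Reducing successively modulo $10,10^2,\dots,\lambda$ and $\Theta\lambda$ shows that $a\cdot x=a_0$ holds only if all the equations hold. Clock bits have $a_i=\lambda$, and memory bits have $a_i\in[\Theta\lambda,2\Theta\lambda]$. Define

$$\Lambda(x)=(a\cdot x-a_0)^2+\Lambda_0(x).$$

Then $\Lambda\ge F$ everywhere, with equality at the solutions. For each $(y,z)$, fix one solution $x^*(y,z)$.

The system has one relay for each of the $m$ variables, and one additional relay 0.

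| Relay | Rate | Buffer | $p_i$ | $q_i$ |
|---|---|---|---|---|
| relay 0 | 2 | 2 | $1-\varepsilon$ | $1-\varepsilon$ |
| slow relay $i$ | 3 | 3 | $\delta a_i$ | $\delta a_i\varrho_i$ |
| gate relay $i$ | 3 | 6 | $\delta a_i$ | $\delta a_i\varrho_i$ |

We identify $x_i$ with $\mathbf 1\{Q_i=N_i\}$. The small parameter $\varepsilon$ is chosen first, and $\delta\le\varepsilon$ afterwards. In this section and Appendices C–E, $O(\cdot)$ hides factors of at most $2^{\mathrm{poly}(|u|)}$ that do not depend on $\varepsilon$ or $\delta$.

It remains to choose the ratios $\varrho_i$. Comparing quadratic terms gives rationals $c_1,\dots,c_m,c'$ such that, for binary $x$,

$$2\sum_{i<j}a_ia_j(1-x_i)(1-x_j)+\sum_ic_ix_i=\Lambda(x)+c'.\tag{5}$$

Define

$$\zeta_i=\begin{cases}2\varepsilon-(2+2\varepsilon)\varrho_i,&i\text{ slow},\\[2pt]2\varepsilon-(2+2\varepsilon)\varrho_i^2/(1+\varrho_i),&i\text{ a gate}.\end{cases}$$

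We choose rational $\varrho_i$ with

$$|a_i\zeta_i-\delta\varepsilon c_i|\le\delta\varepsilon^2.\tag{6}$$

For a slow relay, solve $a_i\zeta_i=\delta\varepsilon c_i$ exactly. This gives $\varrho_i=\varepsilon(1+O(\varepsilon))$.

For a gate relay and small $\varepsilon$, the value $\zeta_i$ decreases from above $\varepsilon$ to below $-\varepsilon$ as $\varrho_i$ crosses $[\sqrt\varepsilon/2,\,2\sqrt\varepsilon]$. When $\delta|c_i|\le1$, bisection therefore finds a suitable $\varrho_i$ in this interval in polynomial time.

### B. Equivalent Problem

**Problem 3 (Continuous-time Problem).** The state consists of the queue lengths of relays $1,\dots,m$.

- A nonempty relay $i$ is unloaded at rate $\mu_i=a_i\varrho_i$.
- An empty gate relay is loaded at rate $a_i$.
- A relay that is one batch short of full is loaded at rate $\varepsilon a_i$ or $a_i$, at the controller's choice.

Let $\gamma^*$ be the minimum long-run average of $\Lambda(x)$.

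**Lemma 4 (Relationship between Problems 1 and 3).** There is a polynomial $\pi$ such that, for $\delta\le(\varepsilon/2)^{\pi(|u|)}$ and small $\varepsilon$,

$$\theta=\theta_0-\delta^2\varepsilon\big(\gamma^*+O(\sqrt\varepsilon)\big),$$

where the rational number $\theta_0$ is computable in polynomial time from the parameters of the system.

The proof is in Appendix C.

**Lemma 5 (Value of Problem 3).** For small $\varepsilon$,

$$|\gamma^*-\gamma(\omega)|\le\frac{\kappa}{10T}+O(\sqrt\varepsilon).$$

The proof is in Appendix D. In both lemmas, "small" means below a bound of the form $2^{-\mathrm{poly}(|u|)}$.

**Remark 2 (Role of the Buffer Sizes).** Condition (6) makes filling a relay exactly as attractive, to first order, as using relay 0. For a one-batch buffer this requires $\varrho_i\approx\varepsilon$, and for a two-batch buffer it requires $\varrho_i\approx\sqrt\varepsilon$. This separation lets the gates settle between changes of the memory.

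### C. Optimal Throughput and Optimal Policy

**Theorem 1 (Complexity of the Optimal Throughput).** Problem 1 is EXPTIME-complete. It is EXPTIME-hard already for batch systems in which one relay has rate 2 and buffer size 2, and every other relay has rate 3 and buffer size 3 or 6.

**Theorem 2 (Complexity of One Optimal Decision).** Problem 2 is EXPTIME-hard for batch systems with rates and buffer sizes at most 8. This holds even when all buffers are empty and exactly two links are on.

**Corollary 1 (No Compact Optimal Policy).** Suppose every system in the restricted class of Theorem 1 has an optimal deterministic stationary full-rate policy computed by a Boolean circuit of size polynomial in the input length. Then EXPTIME = PSPACE.

The proofs are in Appendices E, F and G, respectively.

**Remark 3 (Interpretation of Theorems 1 and 2).** Neither problem has a polynomial-time algorithm. Corollary 1 also covers descriptions that may be hard to find, such as polynomial-size tables of thresholds or priorities. These results concern exact optimality, and do not contradict the qualitative advice of [1] to keep buffers away from their boundaries.

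High accuracy is essential to Theorem 1 unless EXPTIME = PSPACE. Indeed, by Lemma 1 the optimal progress over $h$ slots is within $\sum_iN_i$ of $h\theta$. For bounded buffers, inverse polynomial accuracy thus needs only a polynomial horizon, and is attainable in polynomial space.

## VII. Complexity of Multi-hop Systems with Unit Rates

Now let S and D be nodes of a directed acyclic graph in which every other node is a relay with a one-packet buffer. Each link is on independently with its own probability in $(0,1]$, and carries one packet. As before, at most one link is used per slot.

**Theorem 3 (Hardness of Approximation).** It is PSPACE-hard to compute the optimal throughput of such a network to within $\pm\Delta$. This holds even when $1/\Delta$ and the numerators and denominators of all link probabilities are written in unary.

The proof is in Appendix H. Hence, unless P = PSPACE, no algorithm approximates the finite-buffer optimum in time polynomial in the input length and $1/\Delta$.

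## VIII. Conclusion

The efficient exact solution for one finite relay buffer has no counterpart for arbitrarily many. With independent on/off links and constant rates and buffers, the two-hop throughput problem is EXPTIME-complete, and a single optimal decision is EXPTIME-hard. In multi-hop networks, PSPACE-hardness appears at inverse polynomial accuracy. We have not settled the two-hop problem when all rates are equal, or when only constant or inverse polynomial accuracy is required.

## Appendix A: Proof of Lemma 1

The first assertion is the sample-path property of [1, Theorem 1(i)], applied to each relay. Fix the sequence of selected links, and let $I_i$ and $O_i$ be the cumulative input and output of relay $i$. Full-rate operation uses the updates

$$I_i\leftarrow\min\{I_i+R_{s,i},\,O_i+N_i\},\qquad O_i\leftarrow\min\{O_i+R_{r,i},\,I_i\}.$$

These maps are monotone and bound every other allowed update. A controller that simulates a given policy and uses its links at full rate therefore delivers at least as many packets.

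Under any policy, the increments of $V$ telescope. Average progress thus equals the average surplus of the selected links, and this is at most $\max\mathcal BV$. Always selecting the largest positive surplus achieves at least $\min\mathcal BV$. This proves 1. The MDP is finite and communicating, which gives 2 [13, Chapters 8–9].

For 3, fix $i$. Write $Q^{\pm}$ for $Q$ with one batch added to or removed from relay $i$, and put $d(Q)=V(Q^+)-V(Q)$. Let $Q$ minimize $d$, with $Q_i$ as small as possible. Suppose that $d(Q)\le-R_i$.

For each channel state, take the best value of progress plus next-state $V$ at $Q^+$, and subtract the same quantity at $Q$. Since $\mathcal BV$ is constant, this difference has mean $d(Q)$.

If the best action at $Q$ is feasible at $Q^+$, copying it shows that the difference is at least $d(Q)$. Otherwise the action loads relay $i$, and idling at $Q^+$ shows that the difference is at least $-R_i\ge d(Q)$.

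With positive probability, only the unloading link of relay $i$ is on. The difference is then at least $R_i$ if $Q_i=0$, and at least $\min\{R_i,d(Q^-)\}$ otherwise. Both exceed $d(Q)$, a contradiction.

Thus $d>-R_i$. Exchanging packets with empty places gives $d<R_i$. Every surplus of relay $i$ has the form $R_i\pm d$, which proves 3. ∎

## Appendix B: Proof of Lemma 3

In this appendix, $O(\cdot)$ hides polynomials in $L$ and $T$. A *tick* is a change of $Z$. At nominal rates, $Z$ moves from 1 to each of 0 and 2 at rate 1, and from 0 or 2 to 1 at rate 2. The drift of $\kappa Z$ is then $2\kappa(1-Z)$, and adding the cost term $2\kappa Z$ gives the constant $2\kappa$.

**Lower bound.** Define

$$g(y,Z)=\min\Big(\{\kappa\}\cup\big\{\tfrac\kappa2W(v):(y',Z)\text{ is valid with label }v\text{ for some }y'\ge y\big\}\Big)$$

and $\Psi=g+\kappa Z$. The function $g$ takes values in $[0,\kappa]$ and is nondecreasing in $y$. Hence setting a memory bit or a clock bit never decreases $\Psi$.

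To bound the drift of $\Psi$ from below, we may therefore ignore the setting of memory bits and assume that clock bits are set at rate 1. Replacing the clearing rates by their nominal values changes the drift by $O(\eta)$.

At a state that is not valid, the resulting drift of $g$ is at least $-\kappa(2\Theta n+2)=-\frac12-2\kappa$. Cost plus drift of $\Psi$ is therefore at least $\frac12$, which exceeds $\gamma(\omega)$.

At a valid state with label $v$, Lemma 2 shows that $g=\frac\kappa2W(v)$, and that clearing one memory bit leaves $g$ unchanged. After a tick to $Z'$, the same lemma gives

$$g(y,Z')\ge\tfrac\kappa2\min\{W(v'):v'\text{ is a successor of }v,\ Z(v')=Z'\}.$$

So the drift of $g$ is at least $\kappa(\mathcal PW(v)-W(v))$. By (1), cost plus drift of $\Psi$ is at least $\gamma(\omega)$.

Since $\Psi$ is bounded, its drift averages to zero. Every policy thus costs at least $\gamma(\omega)-O(\eta)$.

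**Upper bound.** The policy keeps a pointer $v$ with $Z(v)=Z$. At a tick, it moves the pointer to a successor with the new value of $Z$, minimizing $W$ when there is a choice. It uses the high setting rate exactly on the bits of $C(v)$.

Applying (1) to the drift of $\frac\kappa2W(v)+\kappa Z$ shows that $\kappa\,\mathrm{rej}(v)+2\kappa Z$ has average $\gamma(\omega)+O(\eta)$. The additional cost is at most the fraction of time in which the state is not valid with label $v$.

Let $v^-$ be the previous pointer. The state is valid with label $v$ unless one of the following occurs.

*A bit of $C(v)$ is zero.* Such a bit is being set at rate at least $1/\eta$. The long-run setting rate of any bit equals its long-run clearing rate, which is at most $3\Theta$. This case therefore occupies a fraction $O(\eta)$ of time.

*A group outside $C(v)\cup C(v^-)$ belongs to $A(y)$.* Consider the preceding time window of length $1/\Theta$. The tick rate is at most 3, so this window contains two or more ticks with probability at most $5/\Theta^2$.

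Otherwise, the group was uncontrolled throughout the window. Condition on the clock path and on the memory at the start of the window. The bits of the group are then independent, and each is now 1 with probability at most $\frac12+\frac12e^{-2}+O(\eta)<0.6$. A union bound over groups bounds the probability by $n\,0.6^{r-1}$.

We have $5/\Theta^2=\kappa/(40T)$. Since $r=100L$, $n=600L^2$ and $T\le2^L$, we also have

$$n\,0.6^{r-1}\le\frac1{128000\,n^2T^2}=\frac\kappa{40T}.$$

Taking $\eta$ so small that the $O(\eta)$ terms total at most $\kappa/(20T)$ proves both bounds. ∎

## Appendix C: Proof of Lemma 4

**Step 1: First-order balance.** For a gate relay, put

$$\sigma_i=\frac{(2+2\varepsilon)\varrho_i}{1+\varrho_i},$$

so that $\sqrt\varepsilon/2\le\sigma_i=O(\sqrt\varepsilon)$. Let $V_0$ be a sum of functions of the individual queues $1,\dots,m$, with the following increments. Adding the last batch to a relay changes $V_0$ by $-1$. Adding the first batch to a gate relay changes it by $\sigma_i-1$.

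The corresponding surpluses $s^0_e$ are 2 for loading the last batch and 4 for unloading it. For the first batch of a gate relay, they are $2+\sigma_i$ and $4-\sigma_i$.

Relay 0 has exactly one feasible link, and its surplus is 2. Let $P=2$ if that link is on, and $P=0$ otherwise. Put $\Phi(s)=\mathbb E(s-P)^+$. Then $\Phi(s)=s-2+2\varepsilon$ for $s\ge2$, and

$$\Phi(2+t)=2\varepsilon+\max\{\varepsilon t,t\}\qquad(t\ge-2).\tag{7}$$

Write the on-probability of a link $e$ of relay $i\ge1$ as $\delta\nu_e$, so $\nu_e$ is $a_i$ or $\mu_i$. Let $J_i(Q_i)$ be the sum of $\nu_e\Phi(s_e^0)$ over the feasible links of relay $i$. For a slow relay,

$$J_i(0)=2\varepsilon a_i,\qquad J_i(3)=\mu_i(2+2\varepsilon).$$

For a gate relay,

$$J_i(0)=a_i(\sigma_i+2\varepsilon),\quad J_i(3)=2\varepsilon a_i+\mu_i(2+2\varepsilon-\sigma_i),\quad J_i(6)=\mu_i(2+2\varepsilon).$$

The choice of $\sigma_i$ makes $J_i(0)=J_i(3)$ for a gate. For both types, therefore,

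$$J_i(Q_i)=J_i(0)-a_i\zeta_ix_i.\tag{8}$$

**Step 2: Second-order expansion.** Let $g$ be a function of queues $1,\dots,m$ with $\delta\,\mathrm{span}(g)\le\sqrt\varepsilon/2$. Put $V=V_0+\delta g$. Then

$$s_e=s_e^0+\delta\big(g(Q^e)-g(Q)\big),\qquad\mathcal BV=2(1-\varepsilon)+\mathbb E\max_e(s_e-P)^+,$$

where the maximum ranges over the feasible links of relays $1,\dots,m$ that are on, and is zero if there are none.

If nonnegative numbers $v_e$ are present independently with probabilities $\delta\nu_e$, their expected maximum is

$$\delta\sum_e\nu_ev_e-\delta^2\sum_{e<e'}\nu_e\nu_{e'}\min\{v_e,v_{e'}\}+O\big(\delta^3\max_ev_e\big).$$

This follows by integrating the Bonferroni inequalities over the level sets of the maximum. Apply it with $v_e=(s_e-P)^+$, and average over $P$.

Let $\mathcal Lg$ be the generator of Problem 3 applied to $g$, maximized over the controls. By (7) and (8), the single-link terms sum to

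$$\delta\sum_iJ_i(0)-\delta\sum_ia_i\zeta_ix_i+\delta^2\mathcal Lg.$$

In the pair terms, replace $s_e$ by $s_e^0\ge2$. The minimum then has expectation $2\varepsilon+\min\{s^0_e,s^0_{e'}\}-2$. We obtain, uniformly in $Q$,

$$\mathcal BV=2(1-\varepsilon)+\delta\sum_iJ_i(0)+\delta^2(\mathcal Lg-\Gamma)+O\big(\delta^3(1+\mathrm{span}\,g)\big),\tag{9}$$

where

$$\Gamma(Q)=\frac1\delta\sum_ia_i\zeta_ix_i+2\varepsilon\sum_{e<e'}\nu_e\nu_{e'}+H(Q),$$

$$H(Q)=\sum_{e<e'}\nu_e\nu_{e'}\big(\min\{s^0_e,s^0_{e'}\}-2\big).$$

Both pair sums range over feasible links.

**Step 3: Choice of $g$.** Let $\gamma_\Gamma$ be the optimal average cost of Problem 3 with cost rate $\Gamma$. Every stationary policy of that problem is irreducible, so some $g$ solves $\mathcal Lg-\Gamma=-\gamma_\Gamma$.

Every possible move has rate at least $\varepsilon/2$, and the total rate is at most some $K=O(1)$. Any state can be reached from any other in at most $2m$ moves. Expected hitting times are thus at most $(4m/\varepsilon)(2K/\varepsilon)^{2m}$.

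By (6), $\Gamma=O(1)$. A difference of two values of $g$ is the expected integral of $\gamma_\Gamma-\Gamma$ up to a hitting time under the optimal policy. Hence $\mathrm{span}\,g\le(2/\varepsilon)^{\mathrm{poly}(|u|)}$, uniformly in $\delta$.

For a suitable polynomial $\pi$, Step 2 therefore applies, and the remainder in (9) is at most $\delta^2\varepsilon^{3/2}$. Lemma 1 gives

$$\theta=2(1-\varepsilon)+\delta\sum_iJ_i(0)-\delta^2\big(\gamma_\Gamma+O(\varepsilon^{3/2})\big).\tag{10}$$

**Step 4: Identification of the cost.** Relay $i$ has a feasible loading link exactly when $x_i=0$, and all unloading links have $\nu_e=O(\sqrt\varepsilon)$. By (5) and (6),

$$\Gamma=\varepsilon(\Lambda+c')+H+O(\varepsilon^{3/2}).$$

Put $H_0=2\sum_{i<j}\mu_i\mu_j$, with the sum taken over gate relays. The links with $s^0_e>2$ are of three kinds:

- Unloading links of slow relays have $\nu_e=O(\varepsilon)$ and $s_e^0-2=2$.
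- Unloading links of gate relays have $\nu_e=O(\sqrt\varepsilon)$ and $s^0_e-2=2-O(\sqrt\varepsilon)$.
- Loading links of empty gate relays have $\nu_e=O(1)$ and $s^0_e-2=O(\sqrt\varepsilon)$.

It follows that $|H-H_0|$ is $O(\varepsilon^{3/2})$ if no gate relay is empty. It is $O(\varepsilon)$ if exactly one is empty, and $O(\sqrt\varepsilon)$ in all states.

Fix any stationary policy. Let $f_i$ be the stationary probability that gate relay $i$ is empty, and let $f_{ij}$ be the probability that gate relays $i$ and $j$ are both empty. Balancing the flows into and out of these events gives

$$a_if_i\le\mu_i,\qquad(a_i+a_j)f_{ij}\le\mu_if_j+\mu_jf_i.$$

Thus $f_i=O(\sqrt\varepsilon)$ and $f_{ij}=O(\varepsilon)$. The average of $|H-H_0|$ is $O(\varepsilon^{3/2})$ under every stationary policy, so

$$\gamma_\Gamma=\varepsilon(\gamma^*+c')+H_0+O(\varepsilon^{3/2}).$$

Substitution in (10) proves the lemma with

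$$\theta_0=2(1-\varepsilon)+\delta\sum_iJ_i(0)-\delta^2(\varepsilon c'+H_0).\qquad∎$$

## Appendix D: Proof of Lemma 5

Divide all rates of Problem 3 by $\varepsilon\lambda$. This does not change time averages. A slow relay is now loaded at rate $b_i=a_i/\lambda$ or $b_i/\varepsilon$, and unloaded at rate $b_i(1+O(\varepsilon))$. The slow relays therefore form the bit control problem with $\eta=O(\varepsilon)$. Since $\Lambda\ge F$, the lower bound follows from Lemma 3.

For the upper bound, control the slow relays as in Lemma 3. Load gate relay $i$ at the high rate exactly when $x_i^*(y,z)=1$. The pair $(y,z)$ changes at long-run rate $O(1)$, since each bit is set as often as it is cleared. There are two kinds of mismatch at gate $i$.

If $x_i^*=1$ and $x_i=0$, the relay is being loaded at rate at least $1/(\varepsilon\lambda)$. Its long-run loading rate equals its long-run unloading rate, which is $O(\varepsilon^{-1/2})$. This mismatch occupies a fraction $O(\sqrt\varepsilon)$ of time.

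If $x_i^*=0$ and $x_i=1$, the mismatch ends at rate at least $1/(2\lambda\sqrt\varepsilon)$. It can begin only through a change of $(y,z)$ or a load at the low rate $a_i/\lambda$. These events have total long-run rate $O(1)$, so this mismatch also occupies a fraction $O(\sqrt\varepsilon)$ of time.

At all other times $x=x^*(y,z)$, and so $\Lambda=F$. Since $\Lambda=O(1)$, the averages of $\Lambda$ and $F$ differ by $O(\sqrt\varepsilon)$. Lemma 3 gives the upper bound. ∎

## Appendix E: Proof of Theorem 1

The MDP has exponentially many states and actions, and its transition probabilities have polynomial bit length. Its optimal average reward is given by a linear program of exponential size [13, Chapter 9]. So Problem 1 is in EXPTIME.

For hardness, apply the construction to an input $u$ of an EXPTIME-complete language. Choose $\varepsilon=2^{-\mathrm{poly}(|u|)}$ so that Lemmas 4 and 5 apply and their $O(\sqrt\varepsilon)$ terms total at most $\kappa/(40T)$. Then choose $\delta=2^{-\mathrm{poly}(|u|)}$ as in Lemma 4, small enough that all probabilities lie in $(0,1)$. All parameters are computable in polynomial time, and

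$$\big|\theta-\theta_0+\delta^2\varepsilon\gamma(\omega)\big|\le\frac{\delta^2\varepsilon\kappa}{8T}.$$

Put $\tau=\theta_0-\delta^2\varepsilon\gamma(1/2)$. Since $|\omega-\frac12|\ge\frac16$, we have $\theta>\tau$ exactly when $u$ is in the language. In both cases,

$$|\theta-\tau|\ge\frac{\delta^2\varepsilon\kappa}{24T}.\tag{11}$$

Taking $\bar R=\tau/2$ completes the reduction. ∎

## Appendix F: Proof of Theorem 2

Start with the system and threshold $\tau$ of Appendix E. For small $\varepsilon$ and $\delta$, both $\theta$ and $\tau$ lie in $(1,3)$. Let $V$ solve $\mathcal BV\equiv\theta$. By Lemma 1, the best surplus $\Pi$ in a slot lies in $[0,6)$ and has mean $\theta$ in every state. Add two relays.

- Relay X has rate and buffer size 7. Both of its links are on with probability $1/2$.
- Relay Y has rate and buffer size 8, with $p_Y=(11-\tau)/12$ and $q_Y=(7-\tau)/12$.

Extend $V$ so that it does not depend on the queue of X. The feasible link of X then has surplus 7. The best surplus $\Pi'$ among the old relays and X has mean $(\theta+7)/2$ in every state. For $s\ge6$,

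$$\phi(s):=\mathbb E(s-\Pi')^+=\tfrac12(s-\theta)+\tfrac12(s-7)^+,$$

which is also independent of the state.

The function $\psi(s)=p_Y\phi(s)-q_Y\phi(16-s)$ is continuous and strictly increasing on $[6,10]$. Direct calculation gives

$$\psi(6)=\frac{7\tau-4\theta-25}{24}<0,\qquad\psi(7)=\frac{\tau-\theta}6,\qquad\psi(10)>0.$$

It thus has a unique zero $s_0\in(6,10)$. By (11), $s_0\ne7$, and $s_0>7$ exactly when $\theta>\tau$.

Add $(s_0-8)\mathbf 1\{Q_Y=8\}$ to $V$. Loading Y now has surplus $s_0$, and unloading it has surplus $16-s_0$. The expected best surplus in the enlarged system is $(\theta+7)/2+p_Y\phi(s_0)$ in every state. We have therefore solved its optimality equation, and all surpluses are positive.

Consider any optimal stationary full-rate policy, and a recurrent class that it reaches with positive probability. Its average progress on this class must be optimal. Average progress equals average selected surplus, and every channel state has positive probability. So on this class the policy always selects a largest surplus.

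Each feasible link is sometimes the only link on, and is then used. The class is therefore closed under all moves and contains every state. Now take the state with all buffers empty and only the loading links of X and Y on. The policy must select Y if $\theta>\tau$, and X otherwise. This decision determines whether $u$ is in the language. ∎

## Appendix G: Proof of Corollary 1

Use the instances of Appendix E. By Lemma 1, a solution $V$ of the optimality equation has span at most $N=\sum_iN_i$. Hence every full-rate policy, from every initial state, has expected progress at most $h\theta+N$ over $h$ slots. An optimal stationary policy achieves at least $h\theta$ from some initial state, as one sees by averaging over a stationary distribution.

Choose $h=2^{\mathrm{poly}(|u|)}$ so that $N/h$ is less than a quarter of the bound in (11). Enumerate all circuits of the assumed size and all initial states, treating infeasible outputs as idling. The largest $h$-slot progress, divided by $h$, lies in $[\theta,\theta+N/h]$.

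Each of these progress values can be approximated to the required accuracy in polynomial space. An entry of the transition matrix is a sum over channel states. Entries of its powers up to $h$ are computed by recursive squaring, with depth $O(\log h)$. Each level amplifies the error in the row-sum norm by at most a constant factor, so polynomially many bits of precision suffice.

Thus an EXPTIME-complete language is in PSPACE. ∎

## Appendix H: Proof of Theorem 3

Apply Section V to a PSPACE-complete language, so that $L$ and $T$ are polynomial in $|u|$. Here $O(\cdot)$ hides polynomials in $|u|$. Use only the equations (2) and (3), with variables $x_1,\dots,x_m$. Let $\Lambda'$ be $\Lambda_0$ plus the sum of the squared residuals of these equations. Then $\Lambda'\ge F$, with equality at solutions, and $\Lambda'=O(1)$.

**Auxiliary problem.** A slow variable flips in both directions at rate $b_i$, where $b_i=1$ for clock bits and $b_i=\Theta$ for memory bits. It can also be set at the controller's option, at opportunities of rate $1/\eta$. A gate variable can be flipped at the controller's option, at opportunities of rate $1/\eta$. Let $\gamma'$ be the minimum average of $\Lambda'$.

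Lemma 3 bounds $\gamma'$ from below. For an upper bound, use the policy of that lemma and move each gate toward a fixed solution for the current $(y,z)$. A mismatch begins at long-run rate $O(1)$ and ends at rate at least $1/\eta$. For a suitable integer $1/\eta=O(1)$, we obtain

$$|\gamma'-\gamma(\omega)|\le\frac{\kappa}{9T}.\tag{12}$$

Let $\mathcal L'$ be the maximized generator of this communicating problem, and let $g$ solve $\mathcal L'g-\Lambda'=-\gamma'$. We claim that $\mathrm{span}\,g=O(1)$.

Run two copies from different states, with the first controlled optimally. Realize the forced flips by resampling each slow variable uniformly at rate $2b_i$, using the same samples in both copies. At each optional opportunity, let the second copy match the first if it can. A slow variable agrees in both copies from its first resampling onward, and a gate variable agrees from its first opportunity onward. The copies therefore meet in expected time at most $m$. Comparing their costs until then gives $\mathrm{span}\,g\le m\max\Lambda'$.

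**Network.** The equations have nonnegative coefficients. Hence, for binary $x$,

$$-\Lambda'(x)=c''+\sum_{i<j}w_{ij}x_i(1-x_j)+\sum_i\big(w_ix_i+w_i'(1-x_i)\big),\tag{13}$$

where all $w_{ij},w_i,w_i'$ are nonnegative rationals with polynomially bounded numerators and denominators.

Place S at level 0, D at level $\ell=3m+3$, and a relay for $x_i$ at level $3i$. Add three paths whose links are always on and advance one level each:

- a *backbone* from S to D;
- a *supply path* $\mathrm S=f_0\to f_1\to\dots\to f_{\ell-1}$;
- an *exit path* $o_1\to\dots\to o_\ell=\mathrm D$.

Add the following random links, omitting those of probability zero.

| Link | Probability | Present for |
|---|---|---|
| $f_{3i-1}\to i$ | $\delta^2/\eta$ | all variables |
| $i\to o_{3i+1}$ | $\delta^2/\eta$ | gate variables |
| $f_{3i-2}\to i$ and $i\to o_{3i+2}$ | $\delta^2b_i$ each | slow variables |
| $f_{3i-3}\to i$ | $\delta^3w'_i/2$ | all variables |
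| $i\to o_{3i+3}$ | $\delta^3w_i/2$ | all variables |
| $i\to j$ | $\delta^3w_{ij}/(3(j-i)-1)$ | $i<j$ |

Every link increases the level, so the network is acyclic. Define the progress of a transmission as the number of levels it advances. The optimal average progress is then $\theta=\ell\bar R^*$.

**Throughput.** Take $V=\delta g(x)$ with $\delta\,\mathrm{span}\,g\le1$. Define surpluses and $\mathcal BV$ as before, using this notion of progress. Every always-on link has surplus 1, and the backbone always has a feasible link. Hence

$$1\le\mathcal BV\le1+\sum_e\Pr[e\text{ is on}]\,(s_e-1)^+,$$

where the sum is over feasible random links. The upper bound is an equality up to $O(\delta^4)$, since two random links are on together with probability $O(\delta^4)$.

Call a state *ready* if the supply path is full and the exit path is empty. For given $x$, the set of feasible random links is largest in a ready state.

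In a ready state, the first three rows of the table contribute $\delta^2\sum_{i\text{ slow}}b_i+\delta^3\mathcal L'g$ to the sum. By (13), the last three rows contribute $\delta^3(-\Lambda'-c'')+O(\delta^4)$. Put

$$\theta_1=1+\delta^2\sum_{i\text{ slow}}b_i-\delta^3(\gamma'+c'').$$

Then $\mathcal BV=\theta_1+O(\delta^4)$ in ready states, and $\mathcal BV\le\theta_1+O(\delta^4)$ in all states. Thus $\theta\le\theta_1+O(\delta^4)$.

For the reverse bound, always select a largest surplus. Break ties in favor of moves that refill the supply path or empty the exit path. Such a move is available in every state that is not ready.

Each use of a random link creates at most $\ell$ further restoring moves, and random links are used in a fraction $O(\delta^2)$ of slots. The state is therefore ready except in a fraction $O(\delta^2)$ of slots. In the exceptional slots, $\mathcal BV\ge1\ge\theta_1-O(\delta^2)$. It follows that

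$$\ell\bar R^*=\theta_1+O(\delta^4).$$

Choose an integer $1/\delta=O(1)$ so that all probabilities are at most 1 and this error is at most $\delta^3\kappa/(72T)$. By (12), $\bar R^*$ then determines $\omega$ to within $\frac19+\frac1{72}=\frac18$. An approximation of $\bar R^*$ to within

$$\Delta=\frac{\delta^3\kappa}{48\,T\ell}$$

determines $\omega$ to within $\frac18+\frac1{48}<\frac16$, and so decides the language. The number $1/\Delta$ and all numerators and denominators of link probabilities are polynomially bounded. ∎

## References

[1] B. Zhou, Y. Cui and M. Tao, "Stochastic throughput optimization for two-hop systems with finite relay buffers," arXiv:1408.3458, 2014.

[2] I. Krikidis, T. Charalambous and J. S. Thompson, "Buffer-aided relay selection for cooperative diversity systems without delay constraints," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[3] N. Zlatanov, V. Jamali and R. Schober, "Achievable rates for the fading half-duplex single relay selection network using buffer-aided relaying," arXiv:1504.02242, 2015.

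[4] R. Wang and V. K. N. Lau, "Delay-aware two-hop cooperative relay communications via approximate MDP and stochastic learning," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] L. B. Le, E. Modiano and N. B. Shroff, "Optimal control of wireless networks with finite buffers," *IEEE/ACM Trans. Netw.*, vol. 20, 2012.

[6] S. Supittayapornpong and M. J. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," arXiv:1501.03457, 2015.

[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[8] S. Dayanik, W. Powell and K. Yamazaki, "Index policies for discounted bandit problems with availability constraints," *Adv. Appl. Probab.*, vol. 40, 2008.

[9] Y. H. Ezzeldin, M. Cardone, C. Fragouli and D. Tuninetti, "Half-duplex routing is NP-hard," arXiv:1708.03347, 2017.

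[10] L. Fortnow and C. Lund, "Interactive proof systems and alternating time-space complexity," *Theoret. Comput. Sci.*, vol. 113, 1993; preliminary version in STACS 1991.

[11] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.

[12] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
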